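# Sensor Scheduling with Process Noise: Approximation Guarantees and a Sharp Threshold for Large Noise Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the scheduling of scalar sensors with independent noises for Kalman filtering of a discrete-time linear system. Only $k$ sensors may be read at each step, and the goal is to maximize the reduction in the log-determinant of the terminal error covariance. Jawaid and Smith proved a $0.47$-approximation when there is no process noise, the dynamics are invertible, and two Lyapunov conditions hold. We replace these four assumptions by one parameter $\rho$: the largest variance of a sensed signal given the terminal state, divided by that sensor's noise variance. Their systems have $\rho=0$.

As a negative result, we show that for every rational $\rho>0$ it is NP-hard to achieve any constant factor above $1/(1+\rho)$. We then give a deterministic polynomial-time algorithm that, up to an arbitrarily small loss, achieves $1/(1+\rho)$ for every $\rho\ge 8$ and half of this for every $\rho\geq 0$. A randomized algorithm achieves $(1-1/e)/(1+\rho)^2$, again up to an arbitrarily small loss. The dimension, horizon and prior enter these factors only through $\rho$.

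## 1 Introduction

A battery-powered sensor network cannot afford to read all of its sensors all of the time. When the network tracks a dynamical process, the choice of readings determines how well the state is known at the end of the deployment.

The problem is as follows. A state evolves as $x_{t+1}=Ax_t+w_t$, where the process noise $w_t$ has covariance $W$. At each of $T$ steps we read $k$ of $m$ scalar sensors, and a Kalman filter produces a terminal covariance $\Sigma_{T|T}$. We seek the schedule that reduces $\log\det\Sigma_{T|T}$ the most.

*Related work:* Jawaid and Smith [14] showed that this objective is not sequence submodular in general. They proved that the sequential greedy algorithm is a $1-e^{-(1-1/e)}\approx0.47$ approximation for independent sensor noises under four assumptions:

- $W=0$;
- $A$ is invertible;
- $A\Sigma_0A^\top\preceq\Sigma_0$, where $\Sigma_0$ is the initial covariance;
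- $A^\top D_iA\preceq D_i$ for every one-step information matrix $D_i$.

A recent survey [3] reports this guarantee and notes how restrictive its assumptions are.

When $W=0$ and $A$ is invertible, the objective is the log-determinant of a fixed matrix plus rank-one terms. It is then submodular over a partition matroid, so general results give the factors $1/2$ [11] and $1-1/e$ [5]. Recent determinant maximization algorithms [4,19] also concern sums of rank-one terms. Process noise destroys this form. Tzoumas, Jadbabaie and Pappas [20] allow process noise and obtain a factor $1/2$, but for a different objective, the log-determinant for the whole trajectory. For steady-state mean squared error, sensor selection has no constant-factor approximation unless P = NP [22].

*Greedy algorithms and approximate submodularity:* Guarantees for mean squared error have been derived from approximate submodularity, with constants that depend on signal-to-noise ratios and conditioning [6,13]. For a function with submodularity ratio $\gamma$ [9], randomized greedy selection over a matroid gives $(1+1/\gamma)^{-2}$ [8], while deterministic greedy selection can do poorly [21]. Our objective has $\gamma\geq 1/(1+\rho)$, by (4) and (A.4) below. This route therefore gives $(2+\rho)^{-2}$, which is quadratically worse than the optimal factor.

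*Contributions:* We remove all four assumptions above and determine the price of doing so, in terms of the noise ratio $\rho$ of Definition 4. First, we show that the sequential greedy algorithm has no constant guarantee once $\rho>0$, and that no polynomial-time algorithm beats $1/(1+\rho)$ unless P = NP (Theorem 8). Second, we give an algorithm that matches this bound for $\rho\ge8$ and is within a factor of two of it for every $\rho$, up to an arbitrarily small loss (Theorem 14). Third, we show that the factor $1-1/e$ degrades continuously as $\rho$ leaves zero (Theorem 17). At $\rho=0$ we only match the known factor $1-1/e$. The advance is for $\rho>0$, where we know of no earlier guarantee for this objective that is independent of the prior.

Our algorithm builds on concave relaxation for sensor selection [15], pessimistic estimators [17], and pipage rounding [1]. The new ingredient is a relaxation that charges fractional measurements through a pseudo-Huber loss, a function borrowed from robust regularization [7]. After a greedy first stage, this relaxation can be rounded with no loss.

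## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $S+e$ for $S\cup\{e\}$. The function $\psi(\theta)=\theta-1-\log\theta$ is non-negative, and

$$\psi(\theta)\ge \tfrac12(1-\theta)^2\qquad\text{for }0<\theta\le1. \tag{1}$$

### 2.1 Schur Complements

Let $J\succ0$ be partitioned into blocks, with $J_{11}$ of size $n\times n$. Put $Q=J_{11}-J_{12}J_{22}^{-1}J_{21}$ and $M=-J_{12}J_{22}^{-1}$. The following facts are standard. Part (a) underlies experimental design with nuisance parameters [16].

**Lemma 1**

*(a) For every $M'$ we have $[I\ M']J[I\ M']^\top\succeq Q$, with equality at $M'=M$.*

*(b) If $u=(a,b)$, then $u^\top J^{-1}u=(a+Mb)^\top Q^{-1}(a+Mb)+b^\top J_{22}^{-1}b$.*

*(c) Over matrices $X=[L\ R]$ with $L\in\mathbb R^{n\times n}$ invertible,*
$$\min_X\{\operatorname{tr}(XJX^\top)-2\log|\det L|-n\}=\log\det Q .$$

*(d) For vectors $r$ and $u$,*
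$$\min_\Delta\{\operatorname{tr}(\Delta J\Delta^\top)+\|r+\Delta u\|^2\}=\frac{\|r\|^2}{1+u^\top J^{-1}u}.$$

**PROOF.** The difference in (a) is $(M'-M)J_{22}(M'-M)^\top$, and (b) is the block inverse formula. For (c), write $X=L[I\ M']$, apply (a), and use $\operatorname{tr}Y-\log\det Y\ge n$ for $Y=LQL^\top$, with equality at $Y=I$. Part (d) follows by completing the square in each row of $\Delta$. □

### 2.2 Label Cover

**Definition 2 (Label Cover)** *An instance consists of a bipartite multigraph, a finite alphabet $\mathcal A$, and a map $\pi_{f,v}:\mathcal A\to\mathcal A$ for each edge $f$ and each endpoint $v$ of $f$. A labeling $(l_v)$ satisfies the edge $f=uv$ if $\pi_{f,u}(l_u)=\pi_{f,v}(l_v)$.*

**Lemma 3 (Hardness of Label Cover [10,18])** *For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than a fraction $\delta$ of the edges. The graph may be taken to be regular.*

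The cited results give graphs with left degree $p_1$ and right degree $p_2$. To make such a graph regular, take $p_1$ copies of each left vertex and $p_2$ copies of each right vertex, and replace each edge by all edges between copies of its endpoints. Choosing one copy of each vertex at random shows that the optimal fraction is unchanged.

## 3 The Sensor Scheduling Problem

Consider the system

$$x_{t+1}=Ax_t+w_t,\qquad y_{t,i}=c_i^\top x_t+v_{t,i},$$

where $x_0$, the $w_t$ and the $v_t$ are independent zero-mean Gaussian vectors with covariances $\Sigma_0\succ0$, $W\succeq0$ and $V\succ 0$. As in the proof of [14, Theorem 15], $V$ is diagonal. Let $\Pi_t$ be the covariance of $x_t$ when nothing is measured. We assume $\Pi_T\succ0$, so that the objective is defined.

Let $E_t=\{t\}\times\{1,\dots,m\}$ and $E=E_1\cup\dots\cup E_T$. A *schedule* is a set $S\subseteq E$ with $|S\cap E_t|=k$ for all $t$. A *partial schedule* has $|S\cap E_t|\le k$ for all $t$. We maximize

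$$F(S)=\log\det\Pi_T-\log\det\Sigma_{T|T}(S), \tag{2}$$

which is twice the mutual information between $x_T$ and the readings in $S$. Its maximum over schedules is denoted OPT. Polynomial time means polynomial in $T$ and in the length of the rational input data.

The objective in [14] is $F(S)+\log\det\Sigma_0-\log\det\Pi_T$. The added constant is non-negative whenever $A\Sigma_0A^\top+W\preceq\Sigma_0$, and in particular under the assumptions of [14]. In that case every approximation factor for $F$ also holds for their objective.

**Definition 4 (Noise Ratio)** *The system has noise ratio at most $\rho$ if*
$$\operatorname{Var}(c_i^\top x_t\mid x_T)\le\rho\,V_{ii}\qquad\text{for all }(t,i)\in E .$$

**Remark 5 (Size of the noise ratio)** *The condition involves $mT$ scalar variances and can be checked in polynomial time. If $A$ is invertible, running the dynamics backwards from $x_T$ shows that we may take*
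$$\rho=\max_i\frac1{V_{ii}}\sum_{j=1}^{T-1}c_i^\top A^{-j}W(A^{-j})^\top c_i .$$
*This bound does not involve $\Sigma_0$ and vanishes when $W=0$, although it can grow with $T$. We may also take $\rho=\max_{t,i}c_i^\top\Pi_tc_i/V_{ii}$, which is bounded in $T$ when $A$ is exponentially stable.*

It is convenient to remove time from the model. Put $x=\Pi_T^{-1/2}x_T$ and regress each signal on $x$. For $e=(t,i)$ this gives

$$V_{ii}^{-1/2}y_e=a_e^\top x+b_e^\top\xi+\eta_e,\qquad\|b_e\|^2\le\rho, \tag{3}$$

where $x$, $\xi$ and the $\eta_e$ are independent standard Gaussians.

Let $u_e=(a_e,b_e)$. For weights $\omega\in\mathbb R^E_{\ge0}$, define $J(\omega)=I+\sum_e\omega_eu_eu_e^\top$, with $Q(\omega)$ and $M(\omega)$ as in Section 2.1. We identify a set with its indicator vector. Since $J(S)$ is the posterior precision of $(x,\xi)$, the formula $F(\omega)=\log\det Q(\omega)$ extends (2). With all matrices evaluated at $S$, put

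$$r_e(S)=a_e+Mb_e,\qquad h_e(S)=r_e^\top Q^{-1}r_e,\qquad g_e(S)=b_e^\top J_{22}^{-1}b_e .$$

By Lemma 1(b), the normalized variance of reading $e\notin S$, given the readings in $S$, is
$$d_e(S):=1+u_e^\top J(S)^{-1}u_e=1+g_e(S)+h_e(S).$$

**Lemma 6** *As $S$ grows, $Q(S)$ and $F(S)$ are non-decreasing and $d_e(S)$ is non-increasing. Moreover $0\le g_e(S)\le\rho$, and for $e\notin S$,*
$$F(S+e)-F(S)=\log\frac{d_e(S)}{1+g_e(S)}=\log\Big(1+\frac{h_e(S)}{1+g_e(S)}\Big). \tag{4}$$

**PROOF.** Monotonicity follows from that of $J$ and from Lemma 1(a). The bound on $g_e$ holds because $J_{22}\succeq I$. For (4), apply the matrix determinant lemma to both terms of $F=\log\det J-\log\det J_{22}$. □

## 4 Limits Imposed by Process Noise

We begin by showing that the algorithm of [14], which minimizes the log-determinant one step ahead, does not tolerate any positive noise ratio.

**Example 7 (Sequential Greedy)** *Fix $\rho>0$ and take $k=1$ and*
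$$A=\operatorname{diag}(0,1),\quad W=\operatorname{diag}(\rho,0),\quad \Sigma_0=\operatorname{diag}(\rho,\rho/2),\quad V=I,$$
*where sensor $i$ reads coordinate $i$. The noise ratio is at most $\rho$. The greedy algorithm reads sensor 1 at every step and obtains $F=\log(1+\rho)$. Reading sensor 2 at every step gives $\log(1+T\rho/2)$. The quotient tends to zero as $T\to\infty$.*

The next result limits every efficient algorithm. Its proof is in the appendix.

**Theorem 8** *Fix a rational $\rho>0$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm achieves the factor $\frac1{1+\rho}+\epsilon$ on all systems of noise ratio at most $\rho$. This holds even when $k=1$, $V=I$, $A$ is invertible, and $\det\Pi_T=\det\Sigma_0$, so that $F$ equals the objective of [14].*

## 5 Scheduling Algorithms with Process Noise

### 5.1 A Robust Relaxation

We aim for a factor $1/\Lambda$, where $\Lambda\ge2$. Put $\kappa=1-1/\Lambda$ and, for $s\ge0$, define

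$$\ell(s)=\frac1\Lambda\Big(\frac s2+\frac{\sqrt{1+4\kappa s}-1}{4\kappa}\Big)=\frac s\Lambda\Big(\frac12+\frac1{1+\sqrt{1+4\kappa s}}\Big).$$

We use two properties of $\ell$. First, $0<\ell'\le1/\Lambda$, and $r\mapsto\ell(\|r\|^2)$ equals $\|r\|^2/(2\Lambda)$ plus a convex function. Hence, for all vectors $r$ and $q$,

$$\ell(\|r+q\|^2)-\ell(\|r\|^2)-2\ell'(\|r\|^2)\langle r,q\rangle\ \ge\ \tfrac12\ell'(\|r\|^2)\|q\|^2. \tag{5}$$

Second, $\sqrt{1+4\kappa s}\le1+2\kappa s$ gives $\Lambda\ell'(s)\ge\frac{1+\kappa s}{1+2\kappa s}\ge\frac1{1+\kappa s}$. Integrating,

$$\Lambda\ell(s)\ge\kappa^{-1}\log(1+\kappa s). \tag{6}$$

For $S\subseteq E$, $z\in[0,1]^E$ and $X=[L\ R]$ with $L$ invertible, define

$$H_{S,z}(X)=\|X\|^2-2\log|\det L|-n+\sum_{e\in S}\|Xu_e\|^2+\sum_{e\in E}z_e\,\ell(\|Xu_e\|^2),$$
$$\Psi(S,z)=\min_XH_{S,z}(X).$$

The minimum is attained, because $H_{S,z}\to\infty$ as $\|X\|\to\infty$ or $\det L\to0$. As a minimum of affine functions, $\Psi$ is concave in $z$. By Lemma 1(c), $\Psi(S,0)=F(S)$.

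The algorithm also uses a threshold $D$ on the variances $d_e$.

**Definition 9 (Admissible Pair)** *A pair $(\Lambda,D)$ with $\Lambda\ge2$ and $D\geq 1$ is admissible if*
$$D^{\Lambda-2}\ge(1+\rho)^{\Lambda-1}, \tag{7}$$
$$\ell(s)\le\max\Big\{\frac s{1+\rho+s},\ \frac sD\Big\}\qquad\text{for all }s\ge0. \tag{8}$$

**Lemma 10** *The pair $\Lambda=D=2(1+\rho)$ is admissible for every $\rho\ge0$. The pair $\Lambda=1+\rho$, $D=1.4\Lambda$ is admissible for every $\rho\ge8$.*

**PROOF.** For the first pair, (7) reads $2^{\Lambda-1}\ge\Lambda$, and (8) follows from $\ell(s)\le s/\Lambda$.

For the second pair, (7) reads $1.4^{\rho-1}\ge1+\rho$. This holds at $\rho=8$, since $1.4^7>10$, and the left side grows faster from there on. For (8), write $s=\Lambda\sigma$. Then
$$\ell(s)=\sigma\phi(\sigma),\qquad \phi(\sigma)=\frac12+\frac1{1+\sqrt{1+4\rho\sigma}} .$$
For $0<\sigma\le0.4$, the inequality $\phi(\sigma)\le1/(1+\sigma)$ is equivalent to $\sqrt{1+4\rho\sigma}\ge\frac{1+3\sigma}{1-\sigma}$, and thus to $\rho\ge\frac{2(1+\sigma)}{(1-\sigma)^2}$. The last expression is at most $70/9<8$. So $\ell(s)\le s/(1+\rho+s)$ in this range. For $\sigma\ge0.4$ we have $\phi(\sigma)\le\phi(0.4)\le1/1.4$, so $\ell(s)\le s/D$. □

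Fix an admissible pair from now on. The next lemma shows that the relaxation retains a fraction $1/\Lambda$ of the value of any set of additional readings.

**Lemma 11** *For disjoint sets $S,U\subseteq E$,*
$$\Lambda\Psi(S,1_U)\ge(\Lambda-1)F(S)+F(S\cup U).$$

**PROOF.** Let $X$ minimize $H_{S,1_U}$. For $e\in U$, put $s_e=\|Xu_e\|^2$ and $\theta_e=1/(1+\kappa s_e)$, and set $\theta_e=0$ elsewhere. The right side of (6) at $s_e$ equals $\theta_es_e+\psi(\theta_e)/\kappa$. With $\omega=1_S+\theta/\Lambda$, Lemma 1(c) therefore gives

$$\Lambda\Psi(S,1_U)\ge\Lambda F(\omega)+\kappa^{-1}\sum_{e\in U}\psi(\theta_e). \tag{9}$$

Let $M=M(\omega)$ and $Q_0=[I\ M]J(S)[I\ M]^\top$. Let $K$ be the Gram matrix of the vectors $Q_0^{-1/2}[I\ M]u_e$ for $e\in U$. Put $\Theta=\operatorname{diag}(\theta_e)_{e\in U}$ and $K'=\Theta^{1/2}K\Theta^{1/2}$. By Lemma 1(a) and Sylvester's determinant identity,

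$$\begin{gathered}F(\omega)=\log\det Q_0+\log\det(I+K'/\Lambda),\\ F(S)\le\log\det Q_0,\qquad F(S\cup U)\le\log\det Q_0+\log\det(I+K).\end{gathered} \tag{10}$$

Now write
$$I+\frac{K'}\Lambda=\frac1\Lambda(\Theta+K')+\frac{\Lambda-1}{\Lambda}\Big(I+\frac{I-\Theta}{\Lambda-1}\Big).$$
Concavity of $\log\det$ and the bound $\log(1+y)\ge y-y^2/2$ for $y\geq0$ give

$$\Lambda\log\det(I+K'/\Lambda)\ge\log\det(I+K)-\sum_{e\in U}\Big(\psi(\theta_e)+\frac{(1-\theta_e)^2}{2(\Lambda-1)}\Big).$$

By (1), the sum is at most $\kappa^{-1}\sum_{e\in U}\psi(\theta_e)$. Combining this with (9) and (10) proves the lemma. □

### 5.2 Rounding Without Loss

The key property of the relaxation is that an actual reading is worth at least the amount charged for it. The proof is in the appendix.

**Lemma 12** *Let $X$ minimize $H_{S,z}$, and let $e\notin S$ satisfy $d_e(S)\le D$. Then*
$$\Psi(S+e,z)\ge\Psi(S,z)+\ell(\|Xu_e\|^2).$$

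For a partial schedule $S$, let $\mathcal Z(S)$ be the set of $z\in[0,1]^E$ that vanish on $S$ and satisfy $\sum_{e\in E_t}z_e=k-|S\cap E_t|$ for every $t$.

**Lemma 13** *Let $z\in\mathcal Z(S)$ be nonzero, with $d_e(S)\le D$ whenever $z_e>0$. One can list at most $m$ pairs $(S+e,z')$, each with $e\notin S$, $z'\in\mathcal Z(S+e)$ and $z'\le z$, such that at least one satisfies $\Psi(S+e,z')\ge\Psi(S,z)$.*

**PROOF.** Choose $t$ such that $z$ is nonzero on $E_t$. Scan the support of $z$ in $E_t$ until the accumulated mass first reaches 1. Let $f$ be the last element scanned, $U$ the set of earlier ones, and $c=\sum_{e\in U}z_e$. Thus $c<1\le c+z_f$.

Consider any $\mu$ with $0\le\mu\le z$. Let $X$ minimize $H_{S,z-\mu}$ and put $\lambda_e=\ell(\|Xu_e\|^2)$. Evaluating $H_{S,z}$ at $X$ gives $\Psi(S,z)\le\Psi(S,z-\mu)+\langle\mu,\lambda\rangle$. By Lemma 12, for every $e$ in the support of $z$,

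$$\Psi(S+e,z-\mu)\ge\Psi(S,z)+\lambda_e-\langle\mu,\lambda\rangle. \tag{11}$$

If $U=\emptyset$, then $z_f=1$, and we take $e=f$ and $\mu=1_f$. Otherwise let $\bar z$ be the restriction of $z/c$ to $U$, and define
$$\mu^1=c\bar z+(1-c)1_f,\qquad\mu^2=(1-z_f)\bar z+z_f1_f .$$
Both vectors have mass 1 and are at most $z$. The list consists of $(S+e,z-\mu^1)$ for $e\in U$, together with $(S+f,z-\mu^2)$.

Let $X^j$ and $\lambda^j$ correspond to $\mu^j$, taking $X^1=X^2$ if $\mu^1=\mu^2$. Put $\delta_j=\lambda^j_f-\langle\bar z,\lambda^j\rangle$. If $\delta_1\le0$, then by (11) the element of $U$ with the largest $\lambda^1_e$ succeeds. If $\delta_2\ge0$, then $f$ succeeds. It therefore suffices to show that $\delta_2\ge\delta_1$.

Add the inequalities $H_{S,z-\mu^1}(X^1)\le H_{S,z-\mu^1}(X^2)$ and $H_{S,z-\mu^2}(X^2)\le H_{S,z-\mu^2}(X^1)$. This gives
$$0\le\langle\mu^2-\mu^1,\lambda^2-\lambda^1\rangle=(c+z_f-1)(\delta_2-\delta_1).$$
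If $c+z_f>1$ we are done. Otherwise $\mu^1=\mu^2$ and $\delta_1=\delta_2$. □

### 5.3 The Approximation Algorithm

The algorithm starts from $S=\emptyset$ and has three stages.

1. Among the $e\notin S$ for which $S+e$ is a partial schedule, find one with the largest $d_e(S)$. If $d_e(S)>D$, add it and repeat. Stop when no such element remains.
2. Maximize the concave function $\Psi(S,z)$ over $z\in\mathcal Z(S)$.
3. While $z\neq0$, replace $(S,z)$ by the pair of largest value in the list of Lemma 13. Return $S$.

**Theorem 14** *Consider any system of Section 3 with noise ratio at most $\rho$. The algorithm, run with the pairs of Lemma 10, returns a schedule $S$ with*
$$F(S)\ge\frac{\mathrm{OPT}}{1+\rho}\quad\text{if }\rho\ge8,\qquad\qquad F(S)\ge\frac{\mathrm{OPT}}{2(1+\rho)}\quad\text{for all }\rho\ge0 .$$
*At the cost of a factor $1-\epsilon$, it runs deterministically in time polynomial in $T$, the input length and $\log(1/\epsilon)$.*

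**PROOF.** Let $G$ be the set chosen in stage 1. For $e\in G$, let $\hat d_e>D$ be its variance when it was chosen. By (4), its gain was at least $\log\hat d_e-\log(1+\rho)$, which by (7) is at least $(\log\hat d_e)/(\Lambda-1)$. Hence
$$\sum_{e\in G}\log\hat d_e\le(\Lambda-1)F(G).$$

Let $O$ be an optimal schedule. Within each $E_t$, match the elements of $G\setminus O$ to distinct elements of $O\setminus G$. Let $U$ be the set of unmatched elements of $O\setminus G$, so that $1_U\in\mathcal Z(G)$.

If $o$ is matched to $e$, then $o$ was available when $e$ was chosen. By Lemma 6, adding $o$ to any superset of $G$ therefore gains at most $\log\hat d_e$. Together with Lemma 11, this gives
$$\mathrm{OPT}\le F(G\cup O)\le F(G\cup U)+(\Lambda-1)F(G)\le\Lambda\Psi(G,1_U).$$
So stage 2 reaches a value of at least $\mathrm{OPT}/\Lambda$.

Every element in the support of $z$ was still available when stage 1 stopped, and so has $d_e\le D$. This remains true in stage 3, where $S$ grows and the support shrinks. By Lemma 13, $\Psi$ never decreases. After at most $kT$ iterations $z=0$, the set $S$ is a schedule, and $F(S)=\Psi(S,0)\geq \mathrm{OPT}/\Lambda$.

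For the complexity, stage 1 compares rational numbers, and stages 2 and 3 use only values of $\Psi$. The function $H_{S,z}$ is unchanged when $X$ is multiplied on the left by an orthogonal matrix. We may thus take $L$ upper triangular with positive diagonal, and on this domain $H_{S,z}$ is convex. At a minimizer, stationarity gives $L^\top L=Q(\omega)^{-1}$ and $R=LM(\omega)$ for some weights $0\le\omega\le1$. The entries of $X$ and the numbers $1/L_{ii}$ are therefore at most exponential in a polynomial of the input size.

It follows that the ellipsoid method [12] evaluates and maximizes $\Psi$ to additive error $\eta$ in time polynomial in the input size and $\log(1/\eta)$. The total loss is at most $(2kT+1)\eta$. Finally, $\exp(\mathrm{OPT})$ is a rational number of polynomial length, so OPT is either zero or at least $2^{-\mathrm{poly}}$. A value of $\eta$ of the form $\epsilon\,2^{-\mathrm{poly}}$ suffices. □

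By Theorems 8 and 14, for each rational $\rho\ge8$ the supremum of the factors achievable in polynomial time is exactly $1/(1+\rho)$, unless P = NP.

**Remark 15 (Extensions)** *This section uses only the representation (3), so it also covers time-varying system matrices. If $V$ is not diagonal, write $V=V^0+V^1$ with $V^0\succ0$ diagonal and $V^1\succeq0$, and absorb the second noise component into $\xi$. The guarantees then hold with $1+\rho=\max_{t,i}\operatorname{Var}(y_{t,i}\mid x_T)/V^0_{ii}$.*

### 5.4 Small Noise Ratios

For small $\rho$, a version of the continuous greedy algorithm of [5] does better. Create $k$ *slots* for each time $t$. A *configuration* leaves each slot empty or assigns it an element of its $E_t$, with repetitions allowed. Let $S$ be the set of assigned elements, and $S_{-j}$ the set assigned to slots other than $j$. Fix an optimal schedule $O$ and place its elements $o_j$ one per slot. The following substitute for submodularity is proved in the appendix.

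**Lemma 16** *For every configuration,*
$$\frac{\mathrm{OPT}}{(1+\rho)^2}\le F(S)+\sum_j\big[F(S_{-j}+o_j)-F(S_{-j})\big].$$

**Theorem 17** *For systems of noise ratio at most $\rho$, a randomized algorithm running in time polynomial in $T$, the input length and $1/\epsilon$ returns a schedule with*
$$\mathbb E\,F(S)\ge\Big(\frac{1-1/e}{(1+\rho)^2}-\epsilon\Big)\mathrm{OPT}.$$

**PROOF.** Fill the slots independently, putting element $i$ in slot $j$ with probability $p_{ji}$ and leaving the slot empty otherwise. Let $\Phi(p)=\mathbb E\,F(S)$. This function is affine in the variables of each slot, and
$$\partial_{ji}\Phi=\mathbb E\big[F(S_{-j}+i)-F(S_{-j})\big].$$
All sets involved are partial schedules. Hence these differences lie in $[0,\mathrm{OPT}]$, and the mixed second derivatives have absolute value at most OPT.

Start from $p=0$ and perform $N=\lceil (kT)^2/\epsilon\rceil$ rounds. In each round, estimate the derivatives by sampling, and in each slot add $1/N$ to the coordinate with the largest estimate. By Hoeffding's inequality, polynomially many samples make the expected total selection error at most $\epsilon\,\mathrm{OPT}/2$. The Taylor remainder is at most $(kT)^2\mathrm{OPT}/(2N^2)$.

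Taking expectations in Lemma 16, the expected increase of $\Phi$ in a round is therefore at least
$$\frac1N\Big(\frac{\mathrm{OPT}}{(1+\rho)^2}-\epsilon\,\mathrm{OPT}-\Phi\Big).$$
Solving this recurrence gives the stated bound for the final $\Phi$. Sample a configuration and complete it to a schedule, which cannot decrease $F$. □

For small enough $\epsilon$, this factor exceeds that of [14] whenever $\rho\le0.16$.

## 6 Future Directions and Conclusions

### 6.1 Open Questions

For $0<\rho<8$, our upper and lower bounds differ by a factor of at most two, and we do not know the exact threshold. The number 8 comes from our choice of $\ell$ and is probably not the best possible. Our algorithms also need the horizon in advance and are considerably slower than the sequential greedy algorithm. A fast method with the same guarantee would be useful.

### 6.2 Conclusions

We showed that terminal log-determinant scheduling can be approximated without structural assumptions on the dynamics, the prior or the sensor directions. The achievable factor is governed by how uncertain each sensed signal remains once the terminal state is known. Unless P = NP, it lies between $1/(2(1+\rho))$ and $1/(1+\rho)$, and it equals the latter for $\rho\ge8$.

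## A Proofs of Main Results

**PROOF. [Proof of Lemma 12]** Write $X=[L\ R]$ and $H=H_{S,z}$. For $i\in E$ put $p_i=Xu_i$, and let $s=\|p_e\|^2$. By (8), it suffices to show that every $X'=[L'\ R']$ satisfies

$$H(X')+\|X'u_e\|^2-H(X)\ \ge\ \max\Big\{\frac s{1+\rho+s},\ \frac s{d_e(S)}\Big\}. \tag{A.1}$$

Multiplying $X'$ on the left by an orthogonal matrix does not change the left side. By the polar decomposition of $L'L^{-1}$, we may assume that $L'=(I+Z)L$ with $I+Z$ symmetric positive definite. Then, for some matrix $Y$,
$$\Delta:=X'-X=ZX+[0\ Y],\qquad \Delta u_i=Zp_i+Yb_i .$$

Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $I+Z$. The gradient of $H$ vanishes at $X$, so we may subtract the first-order part from each term of $H(X')-H(X)$. Using (5), we get

$$\begin{aligned}H(X')-H(X)\ \ge\ &2\sum_j\psi(\theta_j)+\|\Delta\|^2+\sum_{i\in S}\|\Delta u_i\|^2\\&+\tfrac12\sum_iz_i\ell'(\|p_i\|^2)\|\Delta u_i\|^2.\end{aligned} \tag{A.2}$$

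The right side is at least $\operatorname{tr}(\Delta J(S)\Delta^\top)$. Lemma 1(d) then gives the second bound in (A.1).

For the first bound, put $\omega_i=1_S(i)+z_i\ell'(\|p_i\|^2)$. Stationarity with respect to $R$ says that
$$R+\sum_i\omega_ip_ib_i^\top=0 .$$
We also have
$$\|\Delta\|^2\ge\|ZR+Y\|^2\ge\|Y\|^2+2\langle ZR,Y\rangle,\qquad\tfrac12\|\Delta u_i\|^2\ge2\langle Zp_i,Yb_i\rangle .$$
The last two sums in (A.2) total at least $\frac12\sum_i\omega_i\|\Delta u_i\|^2$. After these substitutions, the cross terms add up to $2\langle Z(R+\sum_i\omega_ip_ib_i^\top),Y\rangle=0$. Hence

$$H(X')-H(X)\ge2\sum_j\psi(\theta_j)+\|Y\|^2. \tag{A.3}$$

Let $\theta=\min\{1,\theta_1,\dots,\theta_n\}$. Since $X'u_e=(I+Z)p_e+Yb_e$ and $\|b_e\|^2\le\rho$, Lemma 1(d) with $J=I$ gives
$$\|Y\|^2+\|X'u_e\|^2\ge\frac{\theta^2s}{1+\rho}.$$
By (A.3) and (1), the left side of (A.1) is at least $(1-\theta)^2+\theta^2s/(1+\rho)$. The minimum of this expression over $\theta$ is $s/(1+\rho+s)$. □

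**PROOF. [Proof of Lemma 16]** Apply Lemma 1(a) to $J(S\cup O)$ with $M'=M(S)$, and then Hadamard's inequality. This gives

$$\begin{aligned}F(S\cup O)&\le\log\det\Big(Q(S)+\sum_{o\in O\setminus S}r_o(S)r_o(S)^\top\Big)\\&\le F(S)+\sum_{o\in O\setminus S}\log(1+h_o(S)).\end{aligned} \tag{A.4}$$

Fix $j$ with $o=o_j\notin S$, and write $S'=S_{-j}$. Suppose first that $S=S'+e$ with $e\notin S'$. Subtracting the equations $J_{12}+MJ_{22}=0$ for $S$ and for $S'$ gives
$$(M(S)-M(S'))J_{22}(S')=-r_e(S)b_e^\top .$$
Therefore
$$r_o(S)=r_o(S')-\big(b_e^\top J_{22}(S')^{-1}b_o\big)\,r_e(S),$$
where the scalar coefficient has absolute value at most $\rho$. Since $Q(S)\succeq Q(S')$, we get $\sqrt{h_o(S)}\le\sqrt{h_o(S')}+\rho\sqrt{h_e(S)}$. By Cauchy–Schwarz,
$$h_o(S)\le(1+\rho)\big(h_o(S')+\rho h_e(S)\big).$$
Using the concavity of the logarithm and (4),
$$\begin{aligned}\log(1+h_o(S))&\le\log\big(1+(1+\rho)h_o(S')\big)+\rho(1+\rho)h_e(S)\\&\le(1+\rho)^2\big[F(S'+o)-F(S')\big]+\rho(1+\rho)h_e(S).\end{aligned}$$
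If instead $S'=S$, the same bound holds without the last term.

Each $e\in S$ occurs in this way for at most one slot. Also $Q=I+MM^\top+\sum_{e\in S}r_er_e^\top$, so
$$\sum_{e\in S}h_e(S)\le\operatorname{tr}(I-Q^{-1})\le\log\det Q=F(S).$$
Substituting into (A.4),
$$\mathrm{OPT}\le(1+\rho+\rho^2)F(S)+(1+\rho)^2\sum_j\big[F(S_{-j}+o_j)-F(S_{-j})\big].$$
Dividing by $(1+\rho)^2$ completes the proof. □

**PROOF. [Proof of Theorem 8]** Fix a small rational $\delta\in(0,1/2]$. Take a $p$-regular instance from Lemma 3 with vertices $0,\dots,\nu-1$.

*Encoding the labels.* In the style of [2], introduce one coordinate for each pair of an edge and a letter, and let $n'$ be the number of coordinates. For a vertex $v$ and a label $l$, let $\beta_{v,l}\in\mathbb R^{n'}$ be the indicator vector of $\{(f,\pi_{f,v}(l)):f\ni v\}$, negated if $v$ is a right vertex.

For a labeling of any subset of the vertices, let $\Gamma$ be $\rho/p$ times the Gram matrix of its vectors, and put $q=\mathbf 1^\top(I+\Gamma)^{-1}\mathbf 1$. Then $q$ is at most the number of labeled vertices. It does not decrease when the labeling is extended, since $q=\max_y\{2\,\mathbf 1^\top y-y^\top(I+\Gamma)y\}$.

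For a full labeling, $\Gamma=\rho(I-P)$, where $pP$ is the adjacency matrix of the satisfied edges. If all edges are satisfied, then $P\mathbf 1=\mathbf 1$ and $q=\nu$. If at most a fraction $\delta$ is satisfied, then $\mathbf 1^\top P^j\mathbf 1\le\mathbf 1^\top P\mathbf 1\le\delta\nu$ for $j\ge1$, because $P$ is substochastic. In that case

$$q=\frac1{1+\rho}\sum_{j\ge0}\Big(\frac\rho{1+\rho}\Big)^j\mathbf 1^\top P^j\mathbf 1\le\nu\Big(\frac1{1+\rho}+\delta\Big). \tag{A.5}$$

*The system.* Let $B=\lceil\nu(n'+1+\rho)/\delta^2\rceil$ and $T=(B+1)\nu$. We use two independent families of Gaussian variables.

- The scalars $\chi_j$, for $1-\nu\le j\le T$, are independent. The variance of $\chi_j$ is $\delta/\nu$ if $j\equiv1\pmod\nu$, and $\delta^2/\nu$ otherwise.
- The vectors $\zeta_j\in\mathbb R^{n'}$ each have covariance $(\rho/p)I$. The vectors $\zeta_{1-\nu},\dots,\zeta_0$ are independent, and $\zeta_{j+\nu}$ equals $\delta\zeta_j$ plus fresh noise of covariance $(1-\delta^2)(\rho/p)I$.

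The state $x_t$ consists of all the $\chi_j$, listed cyclically as $(\chi_t,\chi_{t-1},\dots)$, together with $(\zeta_t,\dots,\zeta_{t-\nu+1})$. This is a time-invariant system with $A$ invertible. The matrix $\Pi_T$ is diagonal, with the entries of $\Sigma_0$ permuted, so $\det\Pi_T=\det\Sigma_0$.

Take $k=1$ and $V=I$, and let sensor $(v,l)$ observe the signal
$$\chi_{t-v}+\beta_{v,l}^\top\zeta_{t-v}.$$
Since $x_T$ determines every $\chi_j$ and $\|\beta_{v,l}\|^2=p$, the noise ratio is at most $\rho$.

*The value of a schedule.* Say that a reading of sensor $(v,l)$ at time $t$ belongs to batch $j=t-v$. A batch and a vertex determine the time, and $k=1$. So the readings of batch $j$ form a labeling of a subset of the vertices. Denote its value of $q$ by $q_j$.

At most $\nu$ readings belong to batches $j>T-\nu$. By (4), each adds between $0$ and $1+\rho$ to $F$. Let $y$ denote the remaining readings, and let $\zeta^*=(\zeta_T,\dots,\zeta_{T-\nu+1})$. Writing $\mathcal I$ for mutual information, the value of $y$ is
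$$2\mathcal I(\zeta^*;y)+2\mathcal I(\chi;y\mid\zeta^*).$$
By data processing through the earlier $\zeta_j$, the first term lies between $0$ and $-\nu n'\log(1-\delta^2)\le\nu n'$.

Put $\tau=(1+\delta)/(1-\delta)$. The correlation matrix $(\delta^{|i-j|})$ has its eigenvalues in $[1/\tau,\tau]$, and so do its Schur complements. Hence, given $\zeta^*$, the joint covariance of the earlier $\zeta_j$ lies between $\tau^{-1}(\rho/p)I$ and $\tau(\rho/p)I$. The information matrix for $\chi$ is then within a factor $\tau$ of $\operatorname{diag}(q_j)$. Consequently the second term is within a factor $\tau$ of
$$\sum_{j\le T-\nu}\log\big(1+q_j\operatorname{Var}\chi_j\big).$$

*The gap.* Exactly $B$ of the batches that can contain readings in $y$ satisfy $j\equiv1\pmod\nu$, namely $j=1,\nu+1,\dots,(B-1)\nu+1$. They occupy disjoint time intervals. If some labeling satisfies every edge, we can read it in each of these batches and obtain
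$$F\ge\tau^{-1}B\log(1+\delta).$$

If no labeling satisfies more than a fraction $\delta$, we use (A.5) for these batches and $\sum_jq_j\le T$ for the others. Every schedule then has
$$\begin{aligned}F&\le\tau\Big[B\delta\Big(\frac1{1+\rho}+\delta\Big)+\delta^2(B+1)\Big]+\nu(n'+1+\rho)\\&\le\tau B\delta\Big(\frac1{1+\rho}+4\delta\Big).\end{aligned}$$

The quotient of the second bound by the first tends to $1/(1+\rho)$ as $\delta\to0$. For fixed $\delta$, the system has polynomial size, and the value of a schedule can be computed in polynomial time. For small enough $\delta$, an algorithm with factor $\frac1{1+\rho}+\epsilon$ would therefore distinguish the two cases of Lemma 3. □
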